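\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}

\title{Logarithmic Lower Bounds for Low-Dimensional\\ Riesz Flows Started near a Dirac Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein flow of the interaction energy with Riesz kernel $-|x-y|^r$, $r\in(0,2)$, turns a Dirac measure in $\R^d$ into an explicit self-similar profile. Particle methods cannot split the Dirac measure and replace it by a seed of small radius $\eps$. We show that this is expensive for $2<d+r\le4$. For every bounded, compactly supported seed density, the error of the continuous-time mean field flow decays more slowly than any power of $\eps$. Along a sequence $\eps\to0$, it exceeds a fixed negative power of $\log(1/\eps)$. For $d=3$, $r=1$ and radial seeds, we treat the fully discrete method with independently sampled particles and constant step size $\tau$. Let $\Lambda=\log\frac1{\eps+\tau}$ be large. With high probability, the error is at least $\Lambda^{-6}/4$ for any number of particles, and it is of exact order $1/\Lambda$ if at least $\Lambda^{12}$ particles are used. In the same setting, we prove a logarithmic lower bound for maximum mean discrepancy flows toward any target with finite second moment and bounded Newtonian potential.
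\end{abstract}

\section{Introduction}

Wasserstein gradient flows of the maximum mean discrepancy (MMD) move a probability measure $\mu$ toward a target $\nu$ and can be evaluated from samples \cite{AKSG}. For the Riesz kernel $-|x-y|^r$ with $r\in(0,2)$, the \emph{MMD functional} and the \emph{interaction energy} are
\[
\F_\nu(\mu):=\mathcal E(\mu)+\iint|x-y|^r\dd\nu(y)\dd\mu(x),\qquad
\mathcal E(\mu):=-\frac12\iint|x-y|^r\dd\mu(x)\dd\mu(y).
\]
Their flows can split atoms. For this reason, Altekr\"uger, Hertrich and Steidl \cite{AHS} work with backward and forward schemes based on plans. For the flow of $\mathcal E$ starting at $\delta_0$, they prove that the backward scheme converges at an algebraic rate in the step size. For $r=1$, both schemes are exact on the time grid.

The cheap alternative is a \emph{particle flow}, whose particles start in a tiny cloud around the origin. It serves as the baseline in \cite{AHS}. In those experiments, a square cloud of size $10^{-9}$ stays recognizable in the plane, and in three dimensions the particles fail to reach the sphere which carries the exact solution. In dimensions $10$ and $1000$, the method works well. The authors suggest that the mean field limit may approximate the Wasserstein flow, and they relate the observed errors to the shape of the cloud and to the step size. It is therefore natural to ask whether their algebraic error bounds extend to particle flows with a round cloud, small steps and many particles. We prove that they do not.

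\paragraph{Contributions.}
A \emph{seed} is a bounded, compactly supported probability density, which is scaled to radius $\eps$.
\begin{itemize}
\item For $2<d+r\le4$ and every seed, the continuous-time mean field flow of $\mathcal E$ converges at best logarithmically in $\eps$ (Theorem~\ref{thm:general}). No symmetry is assumed. The range contains all Riesz kernels in the plane and the distance kernel in three dimensions, where the rate $o(1/\log(1/\eps))$ is impossible.
\item For $d=3$, $r=1$ and radial seeds, we analyze the Euler scheme with constant step size $\tau$ and $M$ independent initial particles (Theorem~\ref{thm:sharp}). For large $\Lambda=\log\frac1{\eps+\tau}$ and $M\ge\Lambda^{12}$, its error lies between $1/(10\Lambda)$ and $3/\Lambda$ with high probability. The lower bound $\Lambda^{-6}/4$ holds with high probability for every $M$.
\item In the same setting, consider $\F_\nu$ for a target with bounded Newtonian potential. With high probability, the particle flow has distance at least $c\Lambda^{-13}$ from the forward scheme of \cite{AHS} and from all limits of that scheme (Theorem~\ref{thm:mmd}).
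\end{itemize}

\paragraph{Related Work.}
The self-similar flow from a Dirac measure is described in \cite{HGBS,AHS}. In self-similar variables, the flow of $\mathcal E$ is an aggregation equation with quadratic attraction. The closest earlier work on its asymptotics is that of Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR}. Their criteria give local exponential stability of the spherical shell under radial perturbations for $d+r>4$, and instability for $d+r<4$. They cover neither the critical case $d+r=4$ nor the rate of approach to the minimizer for $d+r<4$. For Newtonian repulsion, the profile is a bounded density and is approached at an algebraic rate in the original time \cite{BLL}. The radial formulation which we use in three dimensions appears in \cite{BCL,Dong} in the study of blow-up and similarity solutions.

On compact spaces, polynomial rates toward smooth positive targets are proved in \cite{CCCF,LR}. Lin and Rigollet \cite{LR} derive upper bounds from the evolution of the entropy and construct particular slowly converging solutions. We use the entropy in the opposite direction. Our lower bounds come from the singularity of the limit and apply to every seed.

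Rosenzweig, Slep\v cev and Wang \cite{RSW} prove well-posedness and a mean field estimate for Riesz MMD flows by the modulated energy method \cite{Serfaty}. They also exclude decay rates which are uniform in the initial measure. For $r=1$ and a seed of radius $\eps$, the Gr\"onwall factor in their mean field estimate is at least a power of $1/\eps$. We borrow from this method the use of the sign of the kernel. For radial seeds with $d=3$ and $r=1$, it leads here to an amplification factor of order $\sqrt\Lambda$ in self-similar variables.

\paragraph{Outline.}
Sect.~\ref{sec:flows} fixes the notation. General seeds are treated in Sect.~\ref{sec:general}, the discrete method in Sect.~\ref{sec:sharp} and MMD flows in Sect.~\ref{sec:mmd}. The appendices contain the proofs.

\section{Flows from Dirac Measures and from Seeds}\label{sec:flows}

Let $\mathcal P_2(\R^d)$ be the set of probability measures with finite second moment, and let $W_p$ be the Wasserstein distances. Since $W_1\le W_2$, our lower bounds for $W_1$ also hold for $W_2$. We use the following result, see \cite{HGBS} and \cite[Theorems~5.1 and~5.2]{AHS}.

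\begin{theorem}\label{thm:known}
The functional $J(\mu):=\frac12\int|x|^2\dd\mu+\mathcal E(\mu)$ has a unique minimizer $\eta^*$ in $\mathcal P_2(\R^d)$. For $d+r<4$, it has a density proportional to $(R^2-|x|^2)^{1-(d+r)/2}$ on a ball $B(0,R)$. For $d+r\ge4$, it is the uniform distribution on a sphere $\partial B(0,R)$, where $R=2/3$ if $(d,r)=(3,1)$. The backward scheme for $\mathcal E$ starting at $\delta_0$ converges to
\[
\gamma(t):=\big(((2-r)t)^{1/(2-r)}\Id\big)_\#\eta^*.
\]
\end{theorem}

The velocity field generated by $\mu$ is $v_\mu:=(\nabla|\cdot|^r)*\mu$. For $r=1$, this means $v_\mu=\sgn*\mu$, where $\sgn z:=z/|z|$ and $\sgn0:=0$.

We normalize each seed $\rho$ by $\max_{x\in\supp\rho}|x|=1$ and set $\rho^\eps:=(\eps\Id)_\#\rho$. The \textbf{mean field flow} is the solution of
\begin{equation}\label{eq:mf}
\partial_t\mu^\eps+\dv(\mu^\eps v_{\mu^\eps})=0,\qquad\mu^\eps(0)=\rho^\eps.
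\end{equation}
For $d+r>2$, the Hessian of $|\cdot|^r$ is locally integrable and has nonnegative trace. The standard theory \cite{BLR}, see also \cite[Sect.~2.4]{BCLR}, then provides a unique global solution with bounded, compactly supported densities. Its velocity field is $C^1$ in space, and the solution is transported along the characteristics.

For $r=1$, the \textbf{particle flow} with $M$ particles and step size $\tau=1/n$, $n\in\N$, is
\begin{equation}\label{eq:euler}
\mu^k:=(\Id+\tau v_{\mu^{k-1}})_\#\mu^{k-1},\qquad k=1,\dots,n,
\end{equation}
where $\mu^0$ is the empirical measure of $M$ independent samples from $\rho^\eps$. We allow $M=\infty$, which means $\mu^0=\rho^\eps$. All errors are measured at time $1$.

\section{Lower Bounds for the Interaction Energy}\label{sec:general}

Our first theorem, proved in Appendix~\ref{app:general}, isolates the error caused by the seed. Neither time nor space is discretized.

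\begin{theorem}\label{thm:general}
Let $r\in(0,2)$ and $2<d+r\le4$. There is $\alpha=\alpha(d,r)<\infty$ such that, for every seed, the error $e(\eps):=W_1(\mu^\eps(1),\gamma(1))$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item For every $\beta>0$, we have $\eps^{-\beta}e(\eps)\to\infty$ as $\eps\to0$.
\item We have $\limsup_{\eps\to0}\,(\log\frac1\eps)^\alpha\,e(\eps)=\infty$.
\item If $(d,r)=(3,1)$, then $\limsup_{\eps\to0}\,(\log\frac1\eps)\,e(\eps)\ge\frac19$.
\end{enumerate}
\end{theorem}

The reason is as follows. In self-similar variables, the flow runs for a time of about $\log(1/\eps)$. To approach $\eta^*$, which has no bounded density, it has to compress the seed by an unbounded factor. However, for $d+r\le4$, the rescaled velocity field of $\eta^*$ vanishes on the whole ball $B(0,R)$. Inside this ball, compression is driven only by the remaining error.

\begin{remark}[Range of exponents]
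The restriction on $d+r$ is needed. If $d+r\le2$, then $d=1$ and $\mathcal E$ is a convex function of the quantile function. Its gradient flow is a $W_2$-contraction \cite{AGS}, so that $e(\eps)\le\eps$.

For $d+r>4$, we use \cite[Sect.~4]{BCLR}. A stationary shell attracts nearby radial $C^1$ solutions exponentially fast if its velocity field has negative divergence on the shell and its radius is linearly stable among shells. Consider the rescaled equation \eqref{eq:rescaled} below. The radius of a shell solves $\dot a=ca^{r-1}-a$, which is linearly stable. The function $\dv(v_{\eta^*}-\Id)$ is radial and strictly superharmonic in $B(0,R)$ and has mean zero there, so it is negative on the boundary. Hence some seeds converge at an algebraic rate in $\eps$.
\end{remark}

\section{Particle Flows in Three Dimensions}\label{sec:sharp}

From now on, let $d=3$ and $r=1$. Then $\gamma(1)=\eta^*$ is uniform on the sphere of radius $2/3$. We set
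\[
\Lambda:=\log\frac1{\eps+\tau}.
\]
The next theorem, proved in Appendix~\ref{app:sharp}, concerns radial seeds, which already have the symmetry of the exact solution.

\begin{theorem}\label{thm:sharp}
For every radial seed there are $\Lambda_0,C>0$ such that the following holds for $\Lambda\ge\Lambda_0$ and $M\in\N\cup\{\infty\}$. With probability at least $1-C\Lambda^{-1/2}$, the particle flow \eqref{eq:euler} satisfies
\[
W_1(\mu^n,\gamma(1))\ge\frac1{4\Lambda^{6}},
\]
and, if $M\ge\Lambda^{12}$,
\[
\frac1{10\Lambda}\le W_1(\mu^n,\gamma(1))\le\frac3\Lambda.
\]
\end{theorem}

\begin{remark}[Number of steps]
Note that $n\ge e^\Lambda$, however small $\eps$ is. In the range of the theorem, an accuracy $\delta$ therefore requires at least $\exp((4\delta)^{-1/6})$ steps for any number of particles, and at least $\exp(1/(10\delta))$ steps for $M\ge\Lambda^{12}$. The two schemes of \cite{AHS}, with exactly solved subproblems, reach $\gamma(1)$ in a single step.
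\end{remark}

\section{MMD Flows}\label{sec:mmd}

Let $\nu\in\mathcal P_2(\R^3)$ satisfy
\begin{equation}\label{eq:target}
L:=2\sup_{x\in\R^3}\int|x-y|^{-1}\dd\nu(y)<\infty.
\end{equation}
This holds for bounded densities and for uniform distributions on smooth compact surfaces. The particle flow for $\F_\nu$ has the same initial measure as before and the steps
\begin{equation}\label{eq:eulermmd}
\mu^k:=\big(\Id+\tau(v_{\mu^{k-1}}-v_\nu)\big)_\#\mu^{k-1}.
\end{equation}
We compare it with the forward scheme of \cite{AHS}, which follows steepest descent velocity plans and starts exactly at $\delta_0$. For a step size $\tau'=1/n'<1/L$, its first step gives
\begin{equation}\label{eq:first}
\big(\tau'(\Id-v_\nu(0))\big)_\#\eta^*,
\end{equation}
and all further steps have the form \eqref{eq:eulermmd} with $\tau'$ in place of $\tau$. Let $\gamma_{\nu,\tau'}(1)$ be the result after $n'$ steps. This description and the next theorem are proved in Appendix~\ref{app:mmd}.

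\begin{theorem}\label{thm:mmd}
For every radial seed and every target satisfying \eqref{eq:target}, there are $\Lambda_0,C,c>0$ such that the following holds for $\Lambda\ge\Lambda_0$ and $M\in\N\cup\{\infty\}$. With probability at least $1-C\Lambda^{-1/2}$, the particle flow \eqref{eq:eulermmd} satisfies
\[
W_2\big(\mu^n,\gamma_{\nu,\tau'}(1)\big)\ge c\Lambda^{-13}\qquad\text{for all }\tau'=1/n'\le\tau.
\]
On the same event, the bound holds for every accumulation point of $\gamma_{\nu,\tau'}(1)$ as $\tau'\to0$.
\end{theorem}

For $\tau'=\tau$ and $M=\infty$, the two methods differ only in their initialization and first step. Thus, the effect of using a plan in this one step is still of logarithmic size at time $1$.

\section{Conclusions}

For $2<d+r\le4$, the algebraic accuracy of the schemes in \cite{AHS} is lost when the Dirac measure is replaced by a scaled bounded density. For the distance kernel in three dimensions and radial seeds, we determined the order of the error and showed that neither the number of particles nor a target with bounded Newtonian potential restores an algebraic rate.

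Several questions remain. We do not know the optimal exponent $\alpha$ for $d+r<4$, and we have not optimized the exponents $6$, $12$ and $13$. For nonradial seeds, our results concern only the mean field flow, and the logarithmic bounds are proved only along sequences. Finally, the step count refers to constant step sizes, and it would be interesting to study geometrically increasing ones.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first pass to self-similar variables. Let
\[
f_\eps(t):=\big(\eps^{2-r}+(2-r)t\big)^{1/(2-r)},\qquad s:=\log(f_\eps(t)/\eps),\qquad\rho_s:=(\Id/f_\eps(t))_\#\mu^\eps(t).
\]
Since $f_\eps'=f_\eps^{r-1}$, equation \eqref{eq:mf} becomes
\begin{equation}\label{eq:rescaled}
\partial_s\rho_s+\dv\big(\rho_s(v_{\rho_s}-\Id)\big)=0,\qquad\rho_0=\rho,
\end{equation}
which does not depend on $\eps$. With $W(s):=W_1(\rho_s,\eta^*)$, we have
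\begin{equation}\label{eq:transfer}
e(\eps)=f_\eps(1)W(s_\eps)+O(\eps^{2-r}),\qquad s_\eps:=\log(f_\eps(1)/\eps)=\log(1/\eps)+O(1).
\end{equation}
The parameter $s_\eps$ takes all sufficiently large values. It therefore suffices to bound $W(s)$ from below.

Set $b:=(d+r-2)/2\in(0,1]$ and $\kappa:=2br$, so that $\dv v_\mu=\kappa|\cdot|^{r-2}*\mu$. The case $b=1$ occurs only for $(d,r)=(3,1)$. In the following three lemmas, $c,C>0$ depend only on $d$ and $r$. By Theorem~\ref{thm:known},
\begin{equation}\label{eq:growth}
\eta^*(B(y,t))\le Ct^{d-b}\quad\text{for all }y,\ t>0,\qquad
\eta^*(B(y,t))\ge ct^{d-b}\quad\text{for }|y|=R,\ t\le1.
\end{equation}
Summing over dyadic annuli gives
\begin{equation}\label{eq:near}
\int_{B(y,a)}|y-z|^{r-2}\dd\eta^*(z)\le Ca^b.
\end{equation}
In particular, $u:=v_{\eta^*}-\Id$ is continuously differentiable.

\begin{lemma}\label{lem:field}
Let $\xi=\xi(y):=(|y|-R)_+$ and $m(\xi):=\min\{1,\xi^b\}$. Then $u=0$ on $B(0,R)$, and for $y\ne0$,
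\[
-\dv u(y)\le Cm(\xi),\qquad\frac y{|y|}\cdot u(y)\le-c\,\xi\,m(\xi).
\]
\end{lemma}

\begin{proof}
Since $\eta^*$ minimizes $J$, the field $u$ vanishes on $\supp\eta^*$. For $b<1$, this set is the closed ball. For $b=1$, the field vanishes on the ball by formula \eqref{eq:omega} below. Thus the continuous radial function $g:=-\dv u=d-\kappa|\cdot|^{r-2}*\eta^*$ vanishes on the ball and is at most $d$.

We claim that $cm(\xi)\le g\le Cm(\xi)$. For $b=1$, Newton's theorem gives $g=3-2/|y|$ outside the ball, and the claim follows. For $b<1$ and $\xi>0$, the radial derivative of $g$ is
\[
\kappa(2-r)\int\frac y{|y|}\cdot(y-z)\,|y-z|^{r-4}\dd\eta^*(z).
\]
Here $\xi\le\frac y{|y|}\cdot(y-z)\le|y-z|$, so the derivative is positive. By \eqref{eq:growth}, it is at most $C\sum_{j\ge0}(2^j\xi)^{b-1}\le C\xi^{b-1}$. For $\xi\le1$, restricting the integral to $B(Ry/|y|,\xi)$ shows that it is at least $c\xi^{b-1}$. Integration proves the claim. Finally, the divergence theorem yields
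\[
-\frac y{|y|}\cdot u(y)=|y|^{1-d}\int_R^{|y|}g(t)t^{d-1}\dd t\ge c\,\xi\,m(\xi),
\]
where we kept only the part $t\ge R+\xi/2$.
\end{proof}

The next lemma bounds the compression in terms of the error. Mass outside the ball is compressed even if the error is zero, and we compensate for this by a weight.

\begin{lemma}\label{lem:density}
There is $K=K(d,r)$ with the following property. For every seed and $s_0\ge0$, there is $C_0$ such that every nonincreasing $C^1$ function $\ell\colon[s_0,\infty)\to(0,1]$ satisfies
\[
\|\rho_s\|_\infty\le C_0\,\ell(s)^{-K}\exp\Big(K\int_{s_0}^s\big(\ell^b+\ell^{r-3}W\big)\dd s'\Big),\qquad s\ge s_0.
\]
\end{lemma}

\begin{proof}
Let $y=y(s)$ be a characteristic of \eqref{eq:rescaled} with positive density. Set $a:=\vartheta\ell(s)$, where $\vartheta\in(0,1]$ is chosen below. Let $\chi$ be a cutoff with values in $[0,1]$ and Lipschitz constant $2/a$, which equals $1$ on $B(0,a/2)$ and vanishes outside $B(0,a)$. Define
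\[
N:=\int\chi(y-z)|y-z|^{r-2}\dd\rho_s(z)\ge0.
\]
The kernels $(1-\chi)|\cdot|^{r-2}$ and $(1-\chi)\nabla|\cdot|^r$ have Lipschitz constants at most $Ca^{r-3}$ and $Ca^{r-2}$. With $S:=a^b+a^{r-3}W$, we obtain from \eqref{eq:near} that
\[
\dv(v_{\rho_s}-v_{\eta^*})(y)\ge\kappa N-CS,\qquad|v_{\rho_s}-v_{\eta^*}|(y)\le a(rN+CS).
\]
Together with Lemma~\ref{lem:field} and $\ell'\le0$, this gives, for almost every $s$,
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\log\rho_s(y)&\le C_1m(\xi)-\kappa N+CS,\\
\frac{\mathrm d}{\mathrm ds}\log(\ell+\xi)&\le-c_1\frac{\xi\,m(\xi)}{\ell+\xi}+\vartheta(rN+CS).
\end{align*}
Choose $K_1:=2C_1/c_1$ and $\vartheta:=\min\{1,\kappa/(rK_1)\}$, and add $K_1$ times the second inequality to the first. The terms containing $N$ have a nonpositive sum. The sum of the terms containing $m(\xi)$ is nonpositive if $\xi\ge\ell$ and at most $C_1\ell^b$ otherwise. Hence
\[
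\frac{\mathrm d}{\mathrm ds}\log\big(\rho_s(y)(\ell+\xi)^{K_1}\big)\le K_2\big(\ell^b+\ell^{r-3}W\big)
\]
with $K_2=K_2(d,r)$. Since $\rho_{s_0}$ is bounded and compactly supported, integration gives the assertion with $K:=\max\{K_1,K_2\}$.
\end{proof}

\begin{lemma}\label{lem:static}
It holds that $W(s)\ge c(1+\|\rho_s\|_\infty)^{-2/b}$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$, we test with the $1$-Lipschitz function $(t-||y|-R|)_+$. Since $\eta^*(\{|y|\ge R-t/2\})\ge ct^{1-b}$, this gives $W(s)\ge ct^{2-b}-C\|\rho_s\|_\infty t^2$. Take $t^b$ to be a small multiple of $(1+\|\rho_s\|_\infty)^{-1}$ and use $t^{2-b}\ge t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) By \eqref{eq:transfer}, it suffices to show $W(s)\ge e^{-o(s)}$. This is clear if $\liminf_{s\to\infty}W(s)>0$. Otherwise, we first show that $W(s)\to0$. Symmetrization shows that the fourth moment $m_4$ of $\rho_s$ satisfies
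\[
m_4'=2r\iint(|y|^2y-|z|^2z)\cdot(y-z)|y-z|^{r-2}\dd\rho_s(y)\dd\rho_s(z)-4m_4\le Cm_4^{(2+r)/4}-4m_4.
\]
Thus $m_4$ is bounded, and $(\rho_s)_{s\ge0}$ is relatively compact with respect to $W_2$. The functional $J$ is $W_2$-continuous, and $\frac{\mathrm d}{\mathrm ds}J(\rho_s)=-\int|v_{\rho_s}-\Id|^2\dd\rho_s\le0$. Since a subsequence converges to $\eta^*$, we get $J(\rho_s)\to J(\eta^*)$. Uniqueness of the minimizer gives $W(s)\to0$.

Lemma~\ref{lem:density} with constant $\ell$ now yields $\limsup_{s\to\infty}s^{-1}\log\|\rho_s\|_\infty\le K\ell^b$. Let $\ell\to0$ and apply Lemma~\ref{lem:static}.

(ii) Set $K':=K/b+2K$ and choose $\alpha>\max\{1+(3-r)/b,\,2K'/b\}$. If (ii) fails, then $W(s)=O(s^{-\alpha})$. For $\ell(s):=s^{-1/b}$ and large $s$, we then have $\ell^b+\ell^{r-3}W\le2/s$. Lemma~\ref{lem:density} gives $\|\rho_s\|_\infty=O(s^{K'})$. By Lemma~\ref{lem:static}, $W(s)$ is bounded below by a positive multiple of $s^{-2K'/b}$, a contradiction.

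(iii) Let $I(\mu):=\iint|y-z|^{-1}\dd\mu(y)\dd\mu(z)$. The Newtonian potential of $\eta^*$ is $U(y)=\min\{\frac32,|y|^{-1}\}$. It has Lipschitz constant $\frac94$, and $I(\eta^*)=\int U\dd\eta^*=\frac32$. Since the Newtonian kernel is positive definite,
\[
I(\rho_s)\ge2\int U\dd\rho_s-I(\eta^*)\ge\tfrac32-\tfrac92W(s).
\]
Hence the entropy $H(s):=\int\rho_s\log\rho_s\dd y$ satisfies
\[
H'(s)=\int(3-\dv v_{\rho_s})\dd\rho_s=3-2I(\rho_s)\le9W(s).
\]
On the other hand, $\psi(y):=-||y|-R|/W(s)$ satisfies $\int\psi\dd\rho_s\ge-1$. If $W(s)\le1$, Jensen's inequality gives
\[
H(s)\ge\int\psi\dd\rho_s-\log\int e^\psi\dd y\ge-\log W(s)-C.
\]
Suppose that $W(s)\le\vartheta/s$ for all large $s$ and some $\vartheta<\frac19$. Then $\log s-O(1)\le H(s)\le9\vartheta\log s+O(1)$, which is impossible. Since $f_\eps(1)=1+\eps$, the assertion follows from \eqref{eq:transfer}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

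We first treat $M=\infty$ by a two-sided Riccati inequality. Then we compare finitely many particles with this solution. Constants may now depend on the seed, and $\Lambda$ is assumed to be large.

The mean of $|x-y|$ over the sphere $|y|=a'$ in $\R^3$ equals $\max\{a,a'\}+\min\{a,a'\}^2/(3\max\{a,a'\})$, where $a=|x|$. Consequently, a radial measure $\mu$ with $\mu(\{0\})=0$ has the field $v_\mu(x)=V(|x|)\sgn x$ with
\begin{equation}\label{eq:omega}
V(a)=\int\omega(a,|y|)\dd\mu(y),\qquad
\omega(a,a'):=\begin{cases}2a/(3a'),&a\le a',\\1-a'^2/(3a^2),&a\ge a'.\end{cases}
\end{equation}
The function $V$ is nondecreasing and concave with $V(0)=0$. In particular, a step of \eqref{eq:euler} preserves the strict order of the radii, and $V(a)/a$ is nonincreasing.

\begin{lemma}\label{lem:riccati}
Let $\mu$ be as above, $a>0$, $\mu^+:=(\Id+\tau v_\mu)_\#\mu$ and $a^+:=a+\tau V(a)$. Then
\[
w:=\int(1-|x|/a)_+\dd\mu\qquad\text{and}\qquad w^+:=\int(1-|x|/a^+)_+\dd\mu^+
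\]
satisfy
\[
\frac\tau{2a^+}w^2\le w-w^+\le\frac\tau{a^+}w^2.
\]
\end{lemma}

\begin{proof}
Let $\hat\mu$ be the law of $z=|x|/a$. In one step, the relative radius $z$ increases by $\frac\tau{a^+}(V(za)-zV(a))$. Set $P(z,z'):=\omega(z,z')-z\,\omega(1,z')$. This kernel vanishes for $z\le1\le z'$, so that
\[
w-w^+=\frac\tau{2a^+}\iint_{(0,1]^2}\big(P(z,z')+P(z',z)\big)\dd\hat\mu(z)\dd\hat\mu(z').
\]
For $z'=\zeta z$ with $z,\zeta\in(0,1]$, formula \eqref{eq:omega} gives $P(z,z')+P(z',z)=(1-z)Q$, where
\[
Q:=1+\tfrac\zeta3(2-z-z^2)-\tfrac{\zeta^2}3(1+z+z^2).
\]
Further,
\begin{align*}
Q-(1-z')&=\tfrac\zeta3\big(2+2z-z^2-\zeta(1+z+z^2)\big)\ge\tfrac\zeta3(1-z)(1+2z)\ge0,\\
2(1-z')-Q&=(1-\zeta)^2+\tfrac\zeta3(1-z)\big(4-z-\zeta(2+z)\big)\ge0.
\end{align*}
Thus the integrand lies between $(1-z)(1-z')$ and $2(1-z)(1-z')$.
\end{proof}

Set $t_k:=\eps+k\tau$, $\theta_k:=\tau/t_k\le1/k$ and $s_k:=\sum_{j=1}^k\theta_j$. Since $\log(t_{j+1}/t_j)\le\theta_j\le\log(t_j/t_{j-1})$, $\theta_1\le1$ and $t_1=e^{-\Lambda}$, we have
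\begin{equation}\label{eq:clock}
s_k\ge\Lambda+\log((k+1)\tau),\qquad\Lambda\le s_n\le\Lambda+2,\qquad\sum_{k=1}^n\theta_k^2\le2.
\end{equation}

\begin{proposition}\label{prop:radial}
Let $\bar\mu^k$ be the iterates \eqref{eq:euler} for a radial seed and $M=\infty$. Then, as $\Lambda\to\infty$,
\[
\frac1{9\Lambda+C}\le W_1(\bar\mu^n,\eta^*)\le\frac{8/3+o(1)}\Lambda.
\]
\end{proposition}

\begin{proof}
The radial projection is an optimal map, so $W_1(\bar\mu^n,\eta^*)=\int||x|-\frac23|\dd\bar\mu^n$. We follow a radius $a_k$ along the scheme and denote by $w_k$ the associated quantity from Lemma~\ref{lem:riccati}. Let $V_k$ be the radial velocity of $\bar\mu^k$.

1. For the lower bound, let $a_0$ be $\eps$ times a median of $|x|$ under $\rho$. Then $w_0\in(0,\frac12)$ does not depend on $\eps$, and $\bar\mu^k(B(0,a_k))=\frac12$ for all $k$. The mass in this ball gives $V_k(a_k)\ge(1+w_k)/3$. Hence $a_k\ge a_0+k\tau/3$ and $a_k\ge\tau(1+w_{k-1})/3$. By Lemma~\ref{lem:riccati},
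\[
w_k\ge\frac{1-2w_{k-1}}{1+w_{k-1}}\,w_{k-1}\ge\frac{1-2w_0}{1+w_0}\,w_{k-1}.
\]
Using the lemma again, we obtain $w_{k-1}/w_k\le1+C\tau/a_k\le1+C/k$, and therefore
\[
\frac1{w_k}-\frac1{w_{k-1}}\le\frac\tau{a_k}\,\frac{w_{k-1}}{w_k}\le\frac{3\tau}{3a_0+k\tau}+\frac C{k^2}.
\]
Since $3a_0+\tau\ge ce^{-\Lambda}$, summation gives $1/w_n\le3\Lambda+C$. As $a_n\ge\frac13$ is a median,
\[
\int\big||x|-\tfrac23\big|\dd\bar\mu^n\ge\int\big||x|-a_n\big|\dd\bar\mu^n\ge a_nw_n\ge\frac1{9\Lambda+C}.
\]

2. For the upper bound, take the outer radius $a_0=\eps$. Then $V_k(a_k)=\frac23+\frac13\int(1-|x|^2/a_k^2)\dd\bar\mu^k$ lies between $\frac23$ and $\min\{1,\frac23+\frac23w_k\}$. In particular,
\begin{equation}\label{eq:outer}
\tfrac23t_k\le a_k\le t_k.
\end{equation}
Lemma~\ref{lem:riccati} gives $1/w_k-1/w_{k-1}\ge\theta_k/2$, so that $w_k\le2/(2+s_k)$. We split the following sum at $(k+1)\tau=\Lambda^{-2}$ and use \eqref{eq:clock} to get
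\[
0\le a_n-\tfrac23\le\eps+\tfrac23\tau\sum_{k=0}^{n-1}w_k\le\eps+\tfrac23\Big(\Lambda^{-2}+\frac2{\Lambda-2\log\Lambda}\Big).
\]
The claim follows from $W_1(\bar\mu^n,\eta^*)\le a_nw_n+a_n-\frac23$.
\end{proof}

We now turn to finitely many particles. The field $v_\mu$ is invariant under a common dilation of $\mu$ and its argument. Hence, in the variables $y^k=x^k/t_k$, the scheme \eqref{eq:euler} reads
\begin{equation}\label{eq:rescaledeuler}
y^k=(1-\theta_k)y^{k-1}+\theta_kv(y^{k-1}),
\end{equation}
where $v$ is the field of the current rescaled measure. Let $\pi_k:=(\Id/t_k)_\#\bar\mu^k$.

\begin{lemma}\label{lem:reference}
There is $A=A(\rho)$ with $\pi_k(B(y,t))\le At^2$ for all $k,y,t$. The field $v_{\pi_k}$ is Lipschitz with constant $\lambda_k:=\frac23\int|y|^{-1}\dd\pi_k$, and
\[
\sum_{k=j+1}^{j'}\theta_k(\lambda_{k-1}-1)\le\tfrac12\log\Lambda+C,\qquad0\le j<j'\le n.
\]
\end{lemma}

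\begin{proof}
Let $V_k$ now be the radial velocity of $\pi_k$. Let $\Phi_k(a)$ be the radius after $k$ steps of \eqref{eq:rescaledeuler} of a point starting at radius $a\in(0,1]$. Since $V_k(a)/a$ is nonincreasing, $\Phi_k(a)/\Phi_k(1)$ is nondecreasing in $k$. By \eqref{eq:outer}, it follows that $\frac23a\le\Phi_k(a)\le1$. Thus
\[
\int|y|^{-2}\dd\pi_k\le A:=\tfrac94\int|y|^{-2}\dd\rho<\infty.
\]
A ball of radius $t$ contains at most the fraction $t^2/a^2$ of a sphere of radius $a$, which proves the first claim. The eigenvalues $V_k'(a)$ and $V_k(a)/a$ of the symmetric matrix $\nabla v_{\pi_k}$ lie in $[0,\lambda_k]$ by \eqref{eq:omega}. This proves the second claim. Note also that $\lambda_k\le\sqrt A$.

Let $a_k:=\Phi_k(\Lambda^{-1/2})$ and $q_k:=V_k(a_k)/a_k$. Comparison with the outer radius gives $q_k\ge\frac23$. By \eqref{eq:omega} and the boundedness of $\rho$,
\[
0\le\lambda_k-q_k\le\tfrac23\int_{|y|<a_k}|y|^{-1}\dd\pi_k\le\int_{|y|<\Lambda^{-1/2}}|y|^{-1}\dd\rho\le C/\Lambda.
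\]
Hence
\[
\log\frac{a_k}{a_{k-1}}=\log\big(1+\theta_k(q_{k-1}-1)\big)\ge\theta_k(\lambda_{k-1}-1)-C\theta_k/\Lambda-C\theta_k^2.
\]
We sum over $k$ and use \eqref{eq:clock} and $a_{j'}/a_j\le\frac32\sqrt\Lambda$.
\end{proof}

For probability measures $\sigma,\pi$ on $\R^3$, define
\[
\Delta(\sigma,\pi):=\sup_y|v_\sigma(y)-v_\pi(y)|+\sup_B|\sigma(B)-\pi(B)|,
\]
where $B$ ranges over all open and closed balls. For a random vector $h$, write $\|h\|:=(\E|h|^2)^{1/2}$. In the following stability estimate, it is essential that $\lambda$ appears with the factor one. Any larger factor would lead to a power of $1/(\eps+\tau)$.

\begin{lemma}\label{lem:stability}
Let $\pi$ be a probability measure on $\R^3$ with $\pi(B(y,t))\le At^2$ for all $y,t$, and let $v_\pi$ be $\lambda$-Lipschitz. Let $Y,Z$ be bounded random vectors with laws $\mu,\sigma$. Set
\[
h:=Y-Z,\qquad D:=\|h\|,\qquad G:=v_\mu(Y)-v_\pi(Z),\qquad\Delta:=\Delta(\sigma,\pi).
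\]
If $D\le1$ and $\theta\in(0,1]$, then, with $C=C(A)$,
\[
\|(1-\theta)h+\theta G\|\le\exp\big(\theta(\lambda-1+CD^{1/4})+C\theta^2\big)D+C\theta\Delta.
\]
\end{lemma}

\begin{proof}
The case $D=0$ is clear, so let $D>0$. Let $(Y',Z')$ be an independent copy of $(Y,Z)$ and $h':=Y'-Z'$. For nonincreasing $F\colon[0,\infty)\to[0,1]$, the layer cake formula gives
\begin{equation}\label{eq:layer}
\int F(|y-z|)\dd\sigma(z)\le\int F(|y-z|)\dd\pi(z)+\Delta.
\end{equation}
We interpret $\min\{1,|u|/|z|\}$ as $1$ if $z=0$.

1. We show that
\begin{equation}\label{eq:G1}
\|G\|\le C(D+\Delta).
\end{equation}
For $\Delta'>\Delta$, we have
\begin{equation}\label{eq:sgn}
|\sgn(z+u)-\sgn z|\le2\min\Big\{1,\frac{|u|}{|z|}\Big\}\le2\,\frac{|u|+\Delta'}{|z|+\Delta'}.
\end{equation}
By \eqref{eq:layer} and the growth of $\pi$, it holds that $\sup_y\int(|y-z|+\Delta')^{-1}\dd\sigma(z)\le C$. By the Schur test, the symmetric kernel $(|Z-Z'|+\Delta')^{-1}$ defines an operator of norm at most $C$ on $L^2$ of the probability space. Applying \eqref{eq:sgn} with $z=Z-Z'$ and $u=h-h'$ gives $\|v_\mu(Y)-v_\sigma(Z)\|\le C(D+\Delta')$. Letting $\Delta'\downarrow\Delta$ proves \eqref{eq:G1}.

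2. We show that
\begin{equation}\label{eq:G2}
\E[h\cdot G]\le(\lambda+CD^{1/4})D^2+C\Delta D.
\end{equation}
Set $\ell:=D^{1/3}$. Fix a smooth radial probability density $\varphi$ supported in $B(0,\frac12)$, and let $\varphi_\ell:=\ell^{-3}\varphi(\cdot/\ell)$. Define
\[
k_\ell:=|\cdot|*\varphi_\ell*\varphi_\ell,\qquad g:=\sgn-\nabla k_\ell,\qquad\psi:=k_\ell*(\mu-\sigma).
\]
Then $G=G_1+G_2+G_3$, where
\begin{align*}
G_1&:=(\nabla k_\ell*\sigma)(Y)-(\nabla k_\ell*\sigma)(Z)+(v_\sigma-v_\pi)(Z),\\
G_2&:=\nabla\psi(Y),\\
G_3&:=(g*\mu)(Y)-(g*\sigma)(Z).
\end{align*}
The field $\nabla k_\ell*\sigma$ differs by at most $\Delta$ from the $\lambda$-Lipschitz field $v_\pi*\varphi_\ell*\varphi_\ell$. Thus $\E[h\cdot G_1]\le\lambda D^2+3\Delta D$.

Next, $\|\nabla^3k_\ell\|_\infty\le C\ell^{-2}$ implies $\|\nabla^2\psi\|_\infty\le CD\ell^{-2}=C\ell$. Taylor's theorem gives
\[
\E[h\cdot G_2]\le\E[\psi(Y)-\psi(Z)]+C\ell D^2.
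\]
The expectation on the right equals $\iint|x-y|f(x)f(y)\dd x\dd y$ with $f:=\varphi_\ell*(\mu-\sigma)$. It is nonpositive, since $\int f=0$ and the distance is conditionally negative definite.

For $G_3$, let $p(z):=\min\{1,\ell^2/|z|^2\}$. The formula for spherical means before \eqref{eq:omega} shows that $k_\ell(z)=|z|+c\ell^2/|z|$ for $|z|\ge\ell$. Hence $|g|\le Cp$ and $|\nabla g(z)|\le Cp(z)/|z|$. It follows that
\[
|g(z+u)-g(z)|\le Cp(z)\min\{1,|u|/|z|\}+Cp(z+u)1_{\{|u|>\ell\}}.
\]
Indeed, for $|u|\le|z|/2$ this is the mean value theorem. Otherwise, we bound the two values of $g$ separately and note that $|u|\le\ell$ forces $p(z)\ge\frac14$. Since $g$ is odd,
\[
\E[h\cdot G_3]=\tfrac12\E\big[(h-h')\cdot(g(Y-Y')-g(Z-Z'))\big].
\]
By symmetry, it suffices to estimate the part where $|h'|\le|h|$, on which $|h-h'|\le2|h|$. This gives
\[
\E[h\cdot G_3]\le C\,\E\Big[|h|\,p(Z-Z')\min\Big\{1,\frac{|h|}{|Z-Z'|}\Big\}\Big]+C\,\E\big[|h|1_{\{|h|>\ell/2\}}\,p(Y-Y')\big].
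\]
Dyadic summation shows, uniformly in $y$, that
\[
\int\frac{p(y-z)}{|y-z|}\dd\pi(z)\le C\ell,\qquad\int p(y-z)\dd\pi(z)\le C\ell^2\log(2/\ell).
\]
Conditioning on $(Y,Z)$ and using \eqref{eq:layer}, we bound the first expectation by $C\ell D^2+\Delta D$. For the second one, we use $p(y-Y')\le4p(y-Z')+1_{\{|h'|>\ell\}}$. Together with \eqref{eq:layer} and $D^2/\ell^2=\ell^4$, this gives
\[
\sup_y\E\,p(y-Y')\le C\ell^2\log(2/\ell)+4\Delta.
\]
Moreover, $\E[|h|1_{\{|h|>\ell/2\}}]\le\min\{D,2D^2/\ell\}$. Altogether,
\[
\E[h\cdot G_3]\le C\ell\log(2/\ell)D^2+C\Delta D.
\]
Since $\ell\log(2/\ell)\le CD^{1/4}$, we have proved \eqref{eq:G2}.

3. We expand the square of $\|h+\theta(G-h)\|$ and insert \eqref{eq:G1} and \eqref{eq:G2}. With $x:=\theta(\lambda-1+CD^{1/4})+C\theta^2\ge-1$, this yields
\[
\|(1-\theta)h+\theta G\|^2\le(1+2x)D^2+C\theta\Delta D+C\theta^2\Delta^2\le(e^xD+C'\theta\Delta)^2
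\]
for a suitable $C'=C'(A)$.
\end{proof}

For Appendix~\ref{app:mmd}, we prove Theorem~\ref{thm:sharp} in a slightly stronger form.

\begin{proposition}[and Theorem~\ref{thm:sharp}]\label{prop:perturbed}
The assertions of Theorem~\ref{thm:sharp} hold if $v_{\mu^{k-1}}$ in \eqref{eq:euler} is replaced by $v_{\mu^{k-1}}+e_k$, where $e_k$ is any Borel field with $|e_k|\le\Lambda^{-6}$ on $\supp\mu^{k-1}$.
\end{proposition}

\begin{proof}
First let $M<\Lambda^{12}$. We have $\eta^*(B(y,t))\le\frac94t^2$. Hence the balls of radius $t=1/(3\sqrt M)$ around the particles carry at most one quarter of the mass of $\eta^*$. Thus $W_1(\mu^n,\eta^*)\ge\frac34t\ge\frac14\Lambda^{-6}$.

Now let $M\ge\Lambda^{12}$. It suffices to prove the two-sided bound. Fix the sample, and let $Y^0=Z^0$ have the law $\sigma_0:=(\Id/\eps)_\#\mu^0$. Let $Y^k$ be the rescaled position of this point under the perturbed particle flow, and define
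\[
Z^k:=(1-\theta_k)Z^{k-1}+\theta_kv_{\pi_{k-1}}(Z^{k-1}),\qquad\sigma_k:=\law Z^k.
\]
Set $D_k:=\|Y^k-Z^k\|$ and $\Delta_k:=\Delta(\sigma_k,\pi_k)$. Suppose that $D_0,\dots,D_{k-1}\le\Lambda^{-4}$. For $1\le j\le k$, Lemma~\ref{lem:stability} gives
\[
D_j\le\exp\big(\theta_j(\lambda_{j-1}-1)+C\theta_j/\Lambda+C\theta_j^2\big)D_{j-1}+C\theta_j\Delta_{j-1}+\theta_j\Lambda^{-6}.
\]
By Lemma~\ref{lem:reference} and \eqref{eq:clock}, any product of consecutive exponential factors is at most $C\sqrt\Lambda$. Since $D_0=0$, we obtain
\begin{equation}\label{eq:bootstrap}
D_k\le C_1\sqrt\Lambda\,(\Sigma+\Lambda^{-5}),\qquad\Sigma:=\sum_{j=1}^n\theta_j\Delta_{j-1}.
\end{equation}
If $\Sigma\le\Lambda^{-9/2}/(2C_1)$ and $\Lambda$ is large, induction with \eqref{eq:bootstrap} gives $D_k\le\Lambda^{-4}$ for all $k\le n$.

It remains to estimate probabilities with respect to the sample. For $M=\infty$, we have $\sigma_k=\pi_k$. For finite $M$, the measure $\sigma_k$ is the empirical measure of $M$ independent samples from $\pi_k$. We use two standard bounds.

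First, the expected uniform deviation of an empirical measure over a class of sets of finite VC dimension is at most $CM^{-1/2}$, where $C$ depends only on this dimension \cite[Theorem~8.3.23]{V}. The balls and the superlevel sets of the coordinates of $z\mapsto\sgn(y-z)$, $y\in\R^3$, form such a class, because they are semialgebraic of bounded complexity. By the layer cake formula, $\Delta_k$ has expectation at most $CM^{-1/2}\le C\Lambda^{-6}$. Thus $\Sigma$ has expectation at most $C\Lambda^{-5}$, and the condition on $\Sigma$ fails with probability at most $C\Lambda^{-1/2}$.

Second, $\pi_n$ is supported in the closed unit ball of $\R^3$, so $W_1(\sigma_n,\pi_n)$ has expectation at most $CM^{-1/3}\le C\Lambda^{-4}$ \cite[Theorem~1]{FG}. It exceeds $\Lambda^{-2}$ with probability at most $C\Lambda^{-2}$.

Outside these two events, $W_1(\mu^n,\bar\mu^n)\le t_n(\Lambda^{-4}+\Lambda^{-2})=o(1/\Lambda)$. Proposition~\ref{prop:radial} completes the proof.
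\end{proof}

\section{Proof of Theorem~\ref{thm:mmd}}\label{app:mmd}

Constants may now also depend on $\nu$. By \eqref{eq:sgn} and \eqref{eq:target}, the field $v_\nu$ is $L$-Lipschitz.

We first verify the description of the forward scheme. By homogeneity, a steepest descent plan $\boldsymbol v$ in the sense of \cite{AHS} is a minimizer of $\mathrm D_{\boldsymbol v}\F_\nu(\mu)+\frac12\int|y|^2\dd\boldsymbol v(x,y)$, where $\mathrm D_{\boldsymbol v}$ is the directional derivative. For $\mu=\delta_0$ and $\boldsymbol v=\delta_0\otimes\eta$, this expression equals $J(\eta)+v_\nu(0)\cdot\int y\dd\eta$. Completing the square and using the translation invariance of $\mathcal E$ gives \eqref{eq:first}, see also \cite{HGBS}. If $\mu$ has no atoms, dominated convergence gives
\[
\mathrm D_{\boldsymbol v}\F_\nu(\mu)=-\int(v_\mu-v_\nu)(x)\cdot y\dd\boldsymbol v(x,y),
\]
so the step has the form \eqref{eq:eulermmd}. Since $v_\mu$ is monotone and $\tau'L<1$, the map in this step is injective and creates no atoms.

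With the sample fixed, let $X(t)$ and $X'(t)$ be the piecewise linear random trajectories of the particle flow and of the forward scheme. Both have speed at most $2$. Since $\tau\le e^{-\Lambda}$, there is a multiple $T$ of $\tau$ with $\frac12\Lambda^{-7}\le T\le\Lambda^{-7}$. Set $\Gamma_t:=(t(\Id-v_\nu(0)))_\#\eta^*$. We separate the two methods at time $T$ and then show that the separation persists.

1. \emph{The particle flow is far from $\Gamma_T$.} For $k\tau\le T$, the points $(X(k\tau)+k\tau v_\nu(0))/T$ follow \eqref{eq:euler} with seed radius $\eps/T$ and step size $\tau/T$, up to a perturbation of the field of size at most $L(\eps+2T)$. The corresponding parameter is $\tilde\Lambda=\Lambda+\log T\in[\Lambda/2,\Lambda]$. For large $\Lambda$, the perturbation is at most $\tilde\Lambda^{-6}$. Proposition~\ref{prop:perturbed} gives, with probability at least $1-C\Lambda^{-1/2}$,
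\begin{equation}\label{eq:far}
W_2(\law X(T),\Gamma_T)\ge\tfrac14T\Lambda^{-6}.
\end{equation}
This event does not depend on $\tau'$, and we work on it from now on.

2. \emph{The forward scheme is close to $\Gamma_T$.} Let $Y^k:=X'(k\tau')/(k\tau')+v_\nu(0)$. Then $Z:=Y^1$ has the law $\eta^*$, and $v_{\eta^*}(Z)=Z$. For $k\ge2$,
\[
Y^k=\big(1-\tfrac1k\big)Y^{k-1}+\tfrac1k\big(v_{\law Y^{k-1}}(Y^{k-1})+e_k\big),\qquad|e_k|\le2Lk\tau'.
\]
We apply Lemma~\ref{lem:stability} with $\pi=\sigma=\eta^*$, $A=\frac94$, $\lambda=1$ and $\Delta=0$. For $D_k:=\|Y^k-Z\|$, we have $D_1=0$ and, whenever $D_{k-1}\le1$,
\[
D_k\le\exp\big(C_2D_{k-1}^{1/4}/k+C_2/k^2\big)D_{k-1}+2L\tau'.
\]
Set $C_3:=2Le^{6C_2}$. We claim that $D_k\le C_3k\tau'$ as long as $C_3k\tau'\le1$. Indeed, if this holds for all smaller indices, then
\[
\sum_{j=2}^k\frac{D_{j-1}^{1/4}}j\le4(C_3k\tau')^{1/4}\le4.
\]
Hence all products of the exponential factors are at most $e^{6C_2}$, and the claim follows by induction. Using the last grid point not after $T$, we obtain $W_2(\law X'(T),\Gamma_T)\le C_3T^2+4\tau$. With \eqref{eq:far}, this gives, for large $\Lambda$,
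\begin{equation}\label{eq:separated}
W_2(\law X(T),\law X'(T))\ge\tfrac1{10}\Lambda^{-13}.
\end{equation}

3. \emph{The separation persists.} We use the monotonicity which underlies the contraction property of attractive flows \cite{CDFLS}. Couple the trajectories such that $(X(1),X'(1))$ is an optimal coupling for $W_2$. For a random vector $Y$, write $F(Y):=v_{\law Y}(Y)-v_\nu(Y)$. The map $\sgn$ is odd and monotone. Symmetrization with an independent copy therefore gives, for any two jointly distributed bounded random vectors,
\[
\E\big[(Y-Z)\cdot(F(Y)-F(Z))\big]\ge-L\|Y-Z\|^2.
\]
For almost every $t\in[T,1]$, we have $\dot X=F(\bar X)$ and $\dot X'=F(\bar X')$, where the bars denote the values at the last points of the respective grids. Moreover, $|X-\bar X|\le2\tau$, $|X'-\bar X'|\le2\tau$ and $|F|\le2$. Thus $S(t):=\|X(t)-X'(t)\|^2$ satisfies
\[
\dot S\ge-2L\|\bar X-\bar X'\|^2-32\tau\ge-4LS-C\tau.
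\]
Gr\"onwall's inequality gives $S(T)\le e^{4L}(S(1)+C\tau)$. Here $S(1)=W_2^2(\mu^n,\gamma_{\nu,\tau'}(1))$, while $S(T)\ge\Lambda^{-26}/100$ by \eqref{eq:separated}. Since $\tau\le e^{-\Lambda}$, the asserted bound follows for large $\Lambda$. It is uniform in $\tau'$ and therefore passes to accumulation points. \hfill$\Box$

\end{document}
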